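# The PSD Constraint in Factorization Machines Is Not Redundant: A Sharp Threshold and a Polynomial Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The conventional factorization machine (FM) takes its interaction coefficients from a rank $k$ positive semi-definite (PSD) matrix. Lin et al. (AAAI 2019) argued that this constraint saves no samples, and proposed the improved FM (iFM), which drops it. We determine how much it saves. Suppose the $d$ features are independent and each differs from its most likely value with probability $\rho$. For $k=o(d)$, and with no moment assumption, the conventional FM becomes identifiable at the sharp threshold $\max\{(k+1)d,\,2\rho^{-2}\log d\}$. Every learner of the iFM needs $(1-o(1))d/\rho$ samples, already at rank two. On sparse binary features this is $3d$ against $d^{3/2-o(1)}$. For $2\le k\le d/\log d$, the largest ratio between the two sampling complexities over all product distributions is $\Theta(d/k)$. The separation persists under noise and for efficient algorithms. If the standardized features have fourth moments at most $\phi$, a norm-bounded FM can be learned to any fixed accuracy in polynomial time from $O((d+\phi^2)\log d)$ samples, while a norm-bounded iFM needs $\Omega(\phi d)$.

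## 1 Introduction

A factorization machine [2] adds low-rank pairwise interactions to a linear predictor. It was designed for sparse data, where most features keep a default value in most instances. The label of $x\in\mathbb R^d$ is

$$f(x)=w_0+w^\top x+x^\top Mx. \tag{1}$$

Write $\mathrm{off}(G)$ for the matrix $G$ with its diagonal set to zero. The conventional FM requires $M=\mathrm{off}(UU^\top)$ with $U\in\mathbb R^{d\times k}$. The iFM of Lin et al. [1] allows $M=\mathrm{off}(UV^\top)$ with $U,V\in\mathbb R^{d\times k}$. Both models have $\Theta(kd)$ parameters. We ask whether the PSD constraint $U=V$ reduces the number of samples needed, and by how much.

Existing guarantees suggest that it does not. Lin and Ye [3] removed the constraint for Gaussian features. Lin et al. [1] gave an $O(kd\,\mathrm{polylog}(kd))$ bound for the iFM on sub-gaussian features and concluded that the constraint is redundant. In the related problem of rank-one matrix sensing, $O(kd)$ sub-gaussian measurements suffice [4, 5], and positivity can replace the nuclear norm penalty [7]. The most general result of this kind that we know is due to Huang and Li [6], who assume only $4+\delta$ moments. Their bounds for PSD and for indefinite matrices have the same form: $kd$ times a factor that grows with the moments. They leave open whether this factor is optimal.

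Bounds that match the number of parameters are known for Lebesgue-generic measurements [8], but these exclude features with atoms. A polynomial benefit of positivity is known in a different model, where the algorithm chooses which matrix entries to read [9]. To our knowledge, neither a sharp threshold on general product distributions nor a statistical advantage over the iFM was known for the conventional FM.

In this work we establish both. Without the PSD constraint, the rarity of the features *multiplies* the dimension. With it, the rarity enters only through terms that are at most logarithmic in the dimension. Our results are the following.

* The iFM needs $d/\rho$ samples as soon as one feature has activity $\rho$ (Theorem 3).
* On equally active features, the conventional FM is identifiable at the larger of two thresholds: having as many samples as parameters, and seeing every pair of features together (Theorem 4 and Corollary 6).
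* The PSD constraint can save a factor of order $d/k$, and never more (Theorem 7).
* A polynomial time algorithm achieves a polynomial saving from noisy labels (Theorem 11).

The constants in [1] depend on the distribution, so our lower bound does not contradict the bounds stated there. It shows that this dependence cannot be removed for the iFM, while it largely disappears for the conventional FM.

Section 2 explains the mechanism. Section 3 states the results and the main lemmas, Section 4 evaluates them on concrete distributions, and Section 5 concludes. The proofs are in the appendix.

## 2 A Revisit of the PSD Constraint

The case against the constraint in [1] has three parts: it limits the functions that can be represented, it complicates optimization, and it does not reduce the sampling complexity. We examine only the third.

Consider a binary feature $x_1$ that equals one with small probability $\rho$. Its interactions form the first row of $M$, and only about $n\rho$ of the $n$ instances carry information about this row. In the iFM the row is unrestricted, because $e_1v^\top+ve_1^\top$ has rank at most two for every $v$. These $n\rho$ instances must therefore determine $d-1$ numbers.

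For a Gram matrix the situation is different. After deleting its first entry, the first column lies in the column space of the remaining principal block. This is the classical column inclusion property [10]. The remaining block can be learned from the other instances, so the rare instances have to determine only $O(k)$ numbers.

Two difficulties stand between this observation and a theorem. The diagonal of the Gram matrix is never observed, so the column space is not fully known. More seriously, when all features are rare there is no well-observed block to start from. We handle both by classifying the competitors of the true model according to how often they disagree with it.

## 3 Main Results

Throughout, $x$ has independent coordinates, none of them almost surely constant. The sample consists of $n$ independent copies of $x$. The classes $\mathrm{FM}_k$ and $\mathrm{iFM}_k$ are the two sets of polynomials (1) described above. We keep the intercept $w_0$ of [2], which makes both classes invariant under shifting and rescaling each feature. The intercept is omitted in [1]; our upper bounds then hold a fortiori, and the targets in Theorem 3 have no intercept. Logarithms are natural. The symbols $C,c$ denote positive absolute constants, and $C_\epsilon,c_\epsilon$ depend only on $\epsilon$.

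**Definition 1 (Activity).** Let $a_i$ be a most likely value of $x_i$, chosen arbitrarily if $x_i$ has no atom, and put $z=x-a$. Feature $i$ is *active* if $z_i\ne0$. Its *activity* is $\rho_i=\mathbb P(z_i\neq0)$, and $\rho_{\min}=\min_i\rho_i$.

**Definition 2 (Identification).** A sample *identifies* $f^*$ in a class if no other member of the class agrees with $f^*$ on all instances. Equivalently, every global minimizer of the noiseless square loss equals $f^*$. We write $N_{\rm FM}$ and $N_{\rm iFM}$ for the least $n$ at which each target in the respective class is identified with probability at least $2/3$.

As in [1], the target is fixed before the sample is drawn.

### 3.1 Limitation of the Improved FM

For a unit vector $v$ with $v_1=0$, define

$$f_v(x)=(x_1-a_1)\,v^\top x,\qquad M_v=\tfrac12(e_1v^\top+ve_1^\top).$$

The matrix $M_v$ is symmetric, has rank two and has zero diagonal. So for $k\ge2$, $f_v$ belongs both to the iFM and to the generalized FM of [1].

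**Theorem 3.** *Let $k\ge2$ and $d\ge3$, and fix any estimator.*

*(a) For some $v$, the estimator outputs $f_v$ with probability at most $\mathbb P(\mathrm{Bin}(n,\rho_1)\ge d-2)$. Moreover, $N_{\rm iFM}\ge\frac23(d-1)/\rho_1$.*

*(b) If $n\rho_1\le(d-1)/8$, then for some $v$ its output satisfies $\|\hat M-M_v\|_2\ge1/4$ with probability at least $5/12$.*

Any feature can play the role of the first. Exact recovery of the iFM therefore needs $(1-o(1))d/\rho_{\min}$ samples.

### 3.2 A Sharp Threshold for the Conventional FM

The next theorem is our main result. It assumes nothing about moments, incoherence or condition numbers.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $K=K(\epsilon)$ with the following property. Suppose*

$$d\ge Kk,\qquad n\ge(1+\epsilon)(k+1)d,\qquad n\rho_{\min}\ge Kk\log(ed/k).$$

*Then each $f^*\in\mathrm{FM}_k$ is identified, except with probability at most*

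$$K\Big(\frac1d+\sum_{i<j}e^{-(1-\epsilon)n\rho_i\rho_j}\Big).$$

Each requirement on $n$ corresponds to an actual obstruction.

**Proposition 5.** *Let $k<d$. If $n\le(k+1)d-k^2$, some target in $\mathrm{FM}_k$ is identified with probability zero. The target $0$ is not identified if some pair of features is never active together, or if some feature is active in fewer than $k$ instances.*

For equal activities the upper and lower bounds meet, including the leading constants.

**Corollary 6 (Sharp threshold).** *Let $d\to\infty$ and $k=o(d)$, and let all features have activity $\rho$, which may depend on $d$. Put*

$$n_c=\max\{(k+1)d,\ 2\rho^{-2}\log d\},$$

*and fix $\epsilon\in(0,1)$. The worst-case probability of identification in $\mathrm{FM}_k$ tends to $1$ if $n\ge(1+\epsilon)n_c$, and to $0$ if $n\le(1-\epsilon)n_c$.*

We can also determine the most that the constraint is ever worth.

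**Theorem 7.** *Let $d\ge8$ and $2\le k\le d/\log d$. Every product distribution satisfies $N_{\rm iFM}\le C(d/k)N_{\rm FM}$. Some product distribution satisfies $N_{\rm FM}\le30kd$ and $N_{\rm iFM}\ge\frac23d(d-1)$.*

It is essential that the target is fixed first. If feature 1 is active fewer than $d-1$ times, choose $v\neq0$ with $v_1=0$ and $v^\top z=0$ on those instances. The two models $z^\top\mathrm{off}(uu^\top)z$ with $u=v\pm e_1$ then have the same labels. Hence no guarantee that holds simultaneously for all targets, such as one derived from a restricted isometry or null space property, can exhibit the saving.

The proof of Theorem 4 rests on three lemmas. For a polynomial $f$, put $p(f)=\mathbb P(f(x)\ne0)$. We say that $f$ *survives* if it vanishes on all $n$ instances. The first lemma adapts the Bézout argument for correct test sequences [11, 12] to an arbitrary sampling distribution.

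**Lemma 8.** *Let $\{f_\theta:\theta\in\mathbb R^m\}$ be a family of quadratic polynomials whose coefficients are polynomials of degree at most $3$ in $\theta$. For $p,\lambda\in(0,1]$, the probability that some $f_\theta$ with $p(f_\theta)\ge p$ survives is at most*

$$(3/\lambda)^m(1-p+\lambda p)^n.$$

The second lemma describes the quadratics that vanish often. Write

$$f=b_0+b^\top z+z^\top\mathrm{off}(H)z,\qquad H=H^\top. \tag{2}$$

A pair $ij$ with $i\neq j$ is an *edge* if $H_{ij}\ne0$, and it is *active* if both of its features are active. For $T\subseteq[d]$, let $F_T$ be the set of edges with no endpoint in $T$. Put $\rho(T)=\sum_{i\in T}\rho_i$ and $\rho(F)=\sum_{ij\in F}\rho_i\rho_j$.

**Lemma 9.** *For every $f$ of the form (2) there is a set $T$ such that, with $\mu=\rho(T)+\rho(F_T)$,*

*(a) $\sum_{j:\,ij\in F_T}\rho_j\le1$ for all $i\notin T$;*

*(b) $p(f)\ge c\min\{1,\mu\}$;*

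*(c) $1-p(f)\le C\mu^{-1/4}$.*

*If $f$ is affine, then (b) and (c) also hold with $\mu=\rho(\operatorname{supp}b)$.*

Thus a competitor that often agrees with the target differs from it only on a few rows $T$ and a sparse set of further edges. In the iFM each of these rows can cost $d$ parameters. The third lemma reduces the cost to $O(k)$.

**Lemma 10.** *Let $H=UU^\top-U^*U^{*\top}$ with $U,U^*\in\mathbb R^{d\times k}$. Let $T\subseteq[d]$ and $R=[d]\setminus T$. There are a set $J\subseteq R$ with $|J|\le2k$ and matrices $E_0,E_1,E_2$ such that, with $B=H_{RJ}$,*

$$H_{RR}=BE_0B^\top,\qquad H_{RT}=BE_1+U_R^*E_2.$$

To prove Theorem 4 we treat three ranges of $p(f)$. The range near one produces the term $(k+1)d$. The range near zero produces the sum over pairs. The range in between is covered by families with very few parameters. Stratifying by the vanishing probability is familiar from the singularity problem for random matrices [13], and a related stratification over finite fields appears in [14].

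### 3.3 Efficient Learning with Truncated Moments

Theorem 4 concerns exact labels and gives no efficient algorithm. We now show that a polynomial separation remains with noisy labels and in polynomial time. As in [1], we standardize the features. Assume

$$\mathbb Ex_i=0,\qquad\mathbb Ex_i^2=1,\qquad\mathbb Ex_i^4\le\phi.$$

Let $y=f^*(x)+\xi$, where $\xi$ has mean zero and is independent of $x$. The target is a conventional FM of any rank, normalized so that

$$\|U^*\|_F\le1,\qquad (w_0^*)^2+\|w^*\|_2^2+\mathbb E\xi^2\le1. \tag{3}$$

> **Algorithm 1 (Truncated moments with a convex correction).**
>
> **Input:** two batches of $n$ labeled instances, $\phi$, and $\gamma\in(0,1)$.
>
> 1. Set $L=\gamma^{-4}$, $r=\min\{d,\lceil\gamma^{-4}\rceil\}$ and $\zeta=C_0\sqrt{(\log d)/n}$, where $C_0$ is a large absolute constant.
> 2. Put $\bar y=y$ if $|y|\le L$ and $\|x\|_2^2\le L^2d$, and $\bar y=0$ otherwise. Let $\tilde M$ be the average of $\frac12\bar y\,\mathrm{off}(xx^\top)$ over the first batch.
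> 3. Let $q_1,\dots,q_d$ be the coordinate vectors. Let $q_{d+1},\dots,q_{d+r}$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\tilde M$.
> 4. On the second batch, let $\hat w$ be the average of $yx$. Let $\hat m_{ij}$ be the median-of-means estimate, with failure probability $1/(40d^2)$, of the mean of $\frac12y\,q_i^\top\mathrm{off}(xx^\top)q_j$.
> 5. Minimize $\|M\|_F$ over symmetric $M$ with zero diagonal and $\beta\in\mathbb R_{\ge0}^{d+r}$, subject to $\sum_i\beta_i\le2r+2$ and
> $$|q_i^\top Mq_j-\hat m_{ij}|\le\zeta\sqrt{(1+\phi\beta_i)(1+\phi\beta_j)}\quad\text{for all }i,j.$$
>
> **Output:** $\hat w$ and the minimizer $\hat M$.

Step 2 is a truncated spectral initialization in the spirit of [16]. Step 5 is a second order cone program of polynomial size.

**Theorem 11.** *Let $d\ge2$, $\epsilon\in(0,1)$ and $\gamma=c\epsilon^2$. If $n\ge C\epsilon^{-28}(d+\phi^2)\log d$, then with probability at least $2/3$ Algorithm 1 achieves*

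$$\|\hat w-w^*\|_2+\|\hat M-M^*\|_F\le\epsilon.$$

We have not optimized the power of $\epsilon$.

For comparison, let $\phi\ge2$ and take standardized Bernoulli$(1/\phi)$ features. They have fourth moment at most $\phi$, activity $1/\phi$ and $|a_i|\le1$. The target $f_v$ has $\|w\|_2\le1$, and its factors $[e_1,v]/\sqrt2$ and $[v,e_1]/\sqrt2$ have Frobenius norm one. By Theorem 3(b), every learner of the iFM needs more than $\phi(d-1)/8$ samples to reach error below $1/4$, even without noise. At $\phi=\sqrt d$ this is $\Omega(d^{3/2})$, against $O(d\log d)$ for Algorithm 1.

The same distribution shows that Theorem 11 is optimal in $d$ and $\phi$ up to the logarithm. The targets $0$ and $z_1z_2/2$ satisfy (3) with $\xi=0$, and they give the same labels with probability at least $1-n/\phi^2$. Linear targets need $\Omega(d)$ samples, by the argument of Theorem 3(b).

The analysis uses the following bilinear variant of global hypercontractivity [17]. For a multilinear polynomial $f=\sum_S\hat f(S)\prod_{i\in S}x_i$, put $I_R(f)=\sum_{S\supseteq R}\hat f(S)^2$.

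**Lemma 12.** *For multilinear $f,f'$ of degree at most two,*

$$\mathbb E(ff')^2\le C\sum_{|R|\le2}\phi^{|R|}I_R(f)I_R(f').$$

## 4 Examples

The table evaluates Theorems 3, 4 and 7 and Proposition 5 for fixed $k\ge2$ as $d\to\infty$. Factors $1+o(1)$ are omitted.

| Features | $N_{\rm FM}$ | Lower bound for the iFM |
|---|---|---|
| i.i.d., any fixed law of activity $\rho$ | $(k+1)d$ | $d/\rho$ |
| i.i.d. Bernoulli$(\rho)$ with $\rho^2=\frac{2\log d}{(k+1)d}$ | $(k+1)d$ | $d^{3/2}\sqrt{\frac{k+1}{2\log d}}$ |
| $x_i\sim$ Bernoulli$(i^{-s}/2)$, fixed $0<s<\frac12$ | $(k+1)d$ | $2d^{1+s}$ |
| One Bernoulli$(1/d)$ feature, the others Gaussian | at most $30kd$ | $d^2$ |

The first row includes fixed sub-gaussian laws. With $k=2$ and binary features that are active one percent of the time, it gives $3d$ against $100d$. In the last row the iFM needs as many samples, in order, as a full interaction matrix has entries.

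## 5 Conclusion

The PSD constraint lowers the sampling complexity on sparse features, by a factor that can be as large as $\Theta(d/k)$. It does so by tying the interactions of each feature to the embeddings of the others. The extra expressive power of the iFM therefore has a statistical price, which bounds with distribution-dependent constants do not show.

Two questions remain. We do not know whether exact recovery at the threshold of Corollary 6 is possible in polynomial time. Also, the constant in the term $2\rho^{-2}\log d$ is sharp for identification, but an estimator that chooses cleverly among interpolating models might reduce the logarithm.

## References

[1] M. Lin, S. Qiu, J. Ye, X. Song, Q. Qian, L. Sun, S. Zhu, R. Jin. Which factorization machine modeling is better: A theoretical answer with optimal guarantee. AAAI, 2019. arXiv:1901.11149.

[2] S. Rendle. Factorization machines. ICDM, 2010.

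[3] M. Lin, J. Ye. A non-convex one-pass framework for generalized factorization machine and rank-one matrix sensing. NIPS, 2016.

[4] T. T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. Ann. Statist., 2015.

[5] Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. IEEE Trans. Inform. Theory, 2015.

[6] G. Huang, S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.

[7] M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. Inf. Inference, 2016.

[8] E. Riegler, D. Stotz, H. Bölcskei. Information-theoretic limits of matrix completion. ISIT, 2015.

[9] C. Musco, D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS, 2017.

[10] A. Albert. Conditions for positive and nonnegative definiteness in terms of pseudoinverses. SIAM J. Appl. Math., 1969.

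[11] J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. STOC, 1980.

[12] L. M. Pardo, D. Sebastián. A promenade through correct test sequences I. arXiv:2012.15296.

[13] J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random ±1-matrix is singular. J. Amer. Math. Soc., 1995.

[14] D. Altman, N. Tung. Randomly piercing algebraic sets. arXiv:2606.19677, 2026.

[15] M. Kwan, L. Sauermann. Resolution of the quadratic Littlewood–Offord problem. arXiv:2312.13826.

[16] Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. Comm. Pure Appl. Math., 2017.

[17] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc., 2024.

[18] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. Theoret. Comput. Sci., 1983.

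[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[20] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. Found. Comput. Math., 2019.

## Appendix A: Preliminary

We use four known results.

**Bézout's inequality [18].** Let $X\subseteq\mathbb C^m$ be an irreducible variety, and let $g$ be a polynomial of degree at most $3$ that does not vanish identically on $X$. The irreducible components of $X\cap\{g=0\}$, if any, have dimension $\dim X-1$, and their degrees sum to at most $3\deg X$.

**Quadratic Littlewood–Offord inequality [15, Theorem 1.1].** Let $Q$ be a polynomial of degree at most two in independent uniform signs, and let $\nu\ge1$. If no assignment of values to $\nu-1$ of the signs determines the value of $Q$, then $\mathbb P(Q=0)\le C/\sqrt\nu$.

**Matrix Bernstein inequality [19].** Let $Y$ be a random symmetric $d\times d$ matrix, $d\ge2$, with $\|Y\|_2\le b$ and $\|\mathbb EY^2\|_2\le\sigma^2$. With probability at least $0.9$, the average of $n$ independent copies is within $C(\sigma\sqrt{(\log d)/n}+b(\log d)/n)$ of $\mathbb EY$ in spectral norm.

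**Median of means [20].** Let $\eta\le1/2$. From $n\ge C\log(1/\eta)$ copies of a variable with variance at most $\sigma^2$, this estimator is within $C\sigma\sqrt{\log(1/\eta)/n}$ of the mean with probability at least $1-\eta$. It does not need to know $\sigma$.

We also use $\sum_{j\le\ell}\binom dj\le(ed/\ell)^\ell$ for $1\le\ell\le d$, and $\log(et)\le2\sqrt t$ for $t\ge1$.

## Appendix B: Proof of Theorem 3

Draw $v$ uniformly from the unit sphere of $e_1^\perp$. Let $N\sim\mathrm{Bin}(n,\rho_1)$ be the number of instances in which feature 1 is active. Set the first coordinate of these instances to zero, and let $P$ be the orthogonal projection onto their span. The labels depend on $v$ only through $Pv$. Given the instances and $Pv$, the vector $v-Pv$ is uniform on a centered sphere in a subspace of dimension at least $d-1-N$.

(a) If $N\le d-3$, this conditional law almost surely has no atom, so the estimator is correct with conditional probability zero. Averaging over $v$ gives the first claim. If $N<d-1$, some $f_v$ survives, so the target $0$ is not identified. Markov's inequality gives $\mathbb P(N\ge d-1)\le n\rho_1/(d-1)$, which proves the second claim.

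(b) We have $\mathbb E\|Pv\|_2^2\le n\rho_1/(d-1)\le1/8$. By Markov's inequality, $\|v-Pv\|_2\ge1/2$ with probability at least $5/6$. The conditional law of $v$ is symmetric about $Pv$. Hence $\hat v=2\hat Me_1$ satisfies $\|\hat v-v\|_2\ge\|v-Pv\|_2$ with conditional probability at least $1/2$. Finally, $\|\hat M-M_v\|_2\ge\|\hat v-v\|_2/2$, and we average over $v$. ∎

## Appendix C: Proofs of Lemmas 8, 9 and 10

**Proof of Lemma 8.** Call an irreducible variety $X\subseteq\mathbb C^m$ *live* if, with probability at least $p$ over $x$, the polynomial $\theta\mapsto f_\theta(x)$ does not vanish identically on $X$. If $X$ contains a real $\theta$ with $p(f_\theta)\ge p$, then $X$ is live. Give $X$ the weight $\deg X\cdot(3/\lambda)^{\dim X}$, which is at least $1$.

We maintain a finite list of live varieties. We start with $\mathbb C^m$; if it is not live there is nothing to prove. When an instance $x$ arrives, replace each $X$ on the list by the live components of $X\cap\{\theta:f_\theta(x)=0\}$. The list always covers every real $\theta$ with $p(f_\theta)\ge p$ that has survived so far.

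If the new equation vanishes identically on $X$, the weight of $X$ is unchanged. Otherwise, by Bézout's inequality, the replacements weigh at most $\lambda$ times as much as $X$. The second case has conditional probability at least $p$. The expected total weight after $n$ steps is therefore at most $(3/\lambda)^m(1-p+\lambda p)^n$. A nonempty list has weight at least one, and Markov's inequality finishes the proof. ∎

**Proof of Lemma 9.** Take two independent copies $x',x''$ of $x$. Since $\mathbb P(x_i'=x_i'')$ is at most the mass of the largest atom, $\mathbb P(x_i'\ne x_i'')\ge\rho_i$. By independent thinning we obtain a set $A\subseteq\{i:x_i'\ne x_i''\}$ that contains each $i$ independently with probability exactly $\rho_i$. Generate $x_i$ by choosing between $x_i'$ and $x_i''$ with a uniform sign $\sigma_i$.

Given $(x',x'',A)$, the polynomial $f$ is multilinear in $\sigma$, and $\sigma_i\sigma_j$ has a nonzero coefficient for every edge $ij$ inside $A$. Let $\nu$ be the size of a largest matching among these edges, and suppose $\nu\ge1$. Fixing all signs outside one such edge shows that $f\ne0$ with conditional probability at least $1/4$. Fixing any $\nu-1$ signs leaves one edge of the matching untouched. So $f=0$ with conditional probability at most $C/\sqrt\nu$, by the Littlewood–Offord inequality.

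Choose edge weights $\omega_{ij}\in[0,1]$ that maximize $m=\sum_{ij}\omega_{ij}\rho_i\rho_j$ subject to

$$s_i:=\sum_j\omega_{ij}\rho_j\le1\quad\text{for all }i.$$

Put $T=\{i:s_i=1\}$. By maximality, $\omega=1$ on $F_T$. This gives (a) and $\rho(F_T)\le m$. Also $\rho(T)\le\sum_i\rho_is_i=2m$. Hence $\mu\le3m$.

Keep each edge inside $A$ independently with probability $\omega_{ij}$. Let $Z$ count the kept edges, and let $W$ count the ordered pairs of distinct kept edges that share a vertex. Then

$$\mathbb EZ=m,\qquad\mathbb EW\le\sum_i\rho_is_i^2\le2m,\qquad\mathbb EZ^2\le m^2+3m.$$

So $\mathbb P(\nu\ge1)\ge\mathbb P(Z\ge1)\ge m/(m+3)$, which proves (b).

For (c) we may assume $m\ge1$. Turán's bound on independent sets, applied to the line graph of the kept edges, gives $\nu\ge Z^2/(Z+W)$ when $Z\ge1$. Outside an event of probability at most $12/m+3/\sqrt m$, we have $Z\ge m/2$ and $Z+W\le m^{3/2}$, and therefore $\nu\ge\sqrt m/4$. This proves (c).

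For affine $f$, the same two conditional bounds hold with $\nu=|A\cap\operatorname{supp}b|$. This variable has mean $\mu=\rho(\operatorname{supp}b)$ and variance at most $\mu$. So $\mathbb P(\nu\ge1)\ge\mu/(\mu+1)$ and $\mathbb P(\nu<\mu/2)\le4/\mu$, which give (b) and (c). ∎

**Proof of Lemma 10.** The matrix $H_{RR}$ has rank at most $2k$. Let $J$ index a basis of its columns. Then $BB^+$ is the orthogonal projection onto its column space, and symmetry gives $H_{RR}=BB^+H_{RR}(BB^+)^\top$. This is the first identity. Next,

$$\operatorname{col}(U_R)=\operatorname{col}(U_RU_R^\top)=\operatorname{col}(H_{RR}+U_R^*U_R^{*\top})\subseteq\operatorname{col}(B)+\operatorname{col}(U_R^*).$$

The second identity follows from $H_{RT}=U_RU_T^\top-U_R^*U_T^{*\top}$. ∎

## Appendix D: Proof of Theorem 4

We first sharpen Lemma 9(b) for polynomials that are rarely nonzero. This step uses neither rank nor positivity.

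**Lemma 13.** *For $\epsilon\in(0,1)$ there is $\delta_0(\epsilon)>0$ such that every $f$ of the form (2) with $p(f)<\delta_0$ has $b_0=0$ and admits a set $T\supseteq\operatorname{supp}b$ with*

$$p(f)\ge(1-\epsilon/2)\rho(F_T)+c_\epsilon\rho(T). \tag{4}$$

*Proof.* Write $p=p(f)$. For small $\delta_0$, Lemma 9(b) gives a set $T_0$ with $\rho(T_0)+\rho(F_{T_0})\le Cp$. The quadratic part of (2) vanishes unless a feature of $T_0$ or an edge of $F_{T_0}$ is active. Hence $p(b_0+b^\top z)\le Cp$, and the affine case of Lemma 9 gives $\rho(\operatorname{supp}b)\le Cp$. It follows that $f=b_0$ with probability at least $1-Cp>p$, so $b_0=0$.

Let $T$ consist of $T_0$, the support of $b$, and all $i$ with $\sum_{j:\,ij\in F_{T_0}}\rho_j>\epsilon/16$. The last group has total activity at most $32\rho(F_{T_0})/\epsilon$. Therefore

$$\rho(T)+\rho(F_T)\le Cp/\epsilon. \tag{5}$$

Condition on an edge $ij\in F_T$ being active. The probability that another edge of $F_T$ or a feature of $T$ is active is at most

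$$\epsilon/8+\rho(F_T)+\rho(T)\le\epsilon/4,$$

provided $\delta_0$ is small. If none is active, then $f=2H_{ij}z_iz_j\ne0$. These events are disjoint for different edges, so $p\ge(1-\epsilon/4)\rho(F_T)$. Also $p\ge c\epsilon\rho(T)$ by (5). Averaging the two bounds with weights $1-\epsilon/4$ and $\epsilon/4$ gives (4). ∎

Now fix the target $f^*$ with factor $U^*$. The difference between any member of $\mathrm{FM}_k$ and $f^*$ has the form (2) with $H=UU^\top-U^*U^{*\top}$. We bound the probability that a nonzero difference $f$ survives. Choose $\delta=\delta(\epsilon)\le\delta_0$ with $6\delta^{\epsilon/3}\le1/e$. The constant $K$ is chosen last.

**Case 1: $p(f)\ge1-\delta$.** All differences form one family with $m=(k+1)d+1$ parameters and degree two. For large $K$ we have $n\ge(1+\epsilon/2)m$, so $n-m\ge\epsilon n/3$. Lemma 8 with $p=1-\delta$ and $\lambda=\delta$ bounds the survival probability by

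$$(3/\delta)^m(2\delta)^n\le(6\delta^{\epsilon/3})^n\le e^{-n}.$$

**Case 2: $\delta\le p(f)<1-\delta$.** Take $T$ from Lemma 9, and take $R,B,E_0,E_1,E_2$ from Lemma 10. Pad $B$ with zero columns to width $2k$. Lemma 9(c) gives $\rho(T)\le C_\epsilon$. By Lemma 9(a), each column of $B$ has at most $1+1/\rho_{\min}$ nonzero entries.

We must also control the linear term. Let $Q$ be the set of nonzero rows of $B$, and put $R'=R\setminus Q$. The block $H_{RR}=BE_0B^\top$ is supported on $Q\times Q$. Once $z_{T\cup Q}$ is fixed, $f$ is therefore affine in $z_{R'}$, with coefficient vector $b_{R'}+2H_{R'T}z_T$. By Fubini's theorem, for some value $\bar z$ of $z_{T\cup Q}$ this affine function vanishes with probability at least $\delta$. The affine case of Lemma 9(c) gives

$$b_{R'}=b'-2H_{R'T}\bar z_T,\qquad\rho(\operatorname{supp}b')\le C_\epsilon.$$

Put $\ell=\min\{d,\lceil C_\epsilon/\rho_{\min}\rceil\}$, with $C_\epsilon$ large enough. The set $T$, the support of $b'$ and the $2k$ column supports of $B$ each have size at most $\ell$. These sets can be chosen in at most $(ed/\ell)^{4k\ell}$ ways.

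Once they are chosen, the coefficients of $f$ are polynomials of degree at most three in

$$B,\ E_0,\ E_1,\ E_2,\ U_T,\ \bar z_T,\ b',\ b_{T\cup Q},\ b_0.$$

Here $U_T$ determines $H_{TT}$. There are at most $12k\ell+4k^2$ parameters. Lemma 8 with $p=\delta$ and $\lambda=1/2$, together with a union bound, bounds the survival probability by

$$\exp\big(Ck\ell\log(ed/\ell)+Ck^2-\delta n/2\big).$$

The hypotheses give $kd\le n$, $k^2\le n/K$ and $k\ell\le C_\epsilon n/K$. Hence

$$k\ell\log(ed/\ell)\le2\sqrt{kd\cdot k\ell}\le C_\epsilon n/\sqrt K.$$

For large $K$ the survival probability is at most $e^{-\delta n/4}$.

**Case 3: $p(f)<\delta$.** Take $T$ from Lemma 13 and put $F=F_T$. Since $f\ne0$, the sets $T$ and $F$ are not both empty. Fix such a pair $(T,F)$, and write $t=|T|$, $s=|F|$ and $\Lambda=k\log(ed/k)$. Note that $\Lambda\ge\max\{k,\log d\}$.

If $t=0$, then $f$ is linear in its $s$ edge coefficients. If $t\ge1$, Lemma 10 gives

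$$f=b_T^\top z_T+2\sum_{ij\in F}H_{ij}z_iz_j+2z_R^\top(BE_1+U_R^*E_2)z_T+z_T^\top\mathrm{off}(U_TU_T^\top-U_T^*U_T^{*\top})z_T.$$

There are at most $e^{2\Lambda}$ choices of $J$. Given $J$, the matrix $B=H_{RJ}$ is determined by the coefficients on $F$ and the diagonal entries $H_{jj}$ with $j\in J$. So $f$ lies in a family of degree two with at most $s+2k+4kt+t\le s+7kt$ parameters.

Apply Lemma 8 with $\lambda=\epsilon/2$ and with $p$ equal to the right side of (4). Pairs for which this exceeds one do not occur. The probability that a difference with the pair $(T,F)$ survives is at most

$$e^{2\Lambda t}\Big(\frac6\epsilon\Big)^{s+7kt}e^{-(1-\epsilon/2)np}\le\prod_{ij\in F}\frac6\epsilon e^{-(1-\epsilon)n\rho_i\rho_j}\ \prod_{i\in T}e^{C_\epsilon\Lambda-c_\epsilon n\rho_i}. \tag{6}$$

Since $n\rho_i\ge K\Lambda$, each factor of the last product is at most $d^{-2}$ for large $K$. The sum of (6) over all $(T,F)\neq(\emptyset,\emptyset)$ is therefore at most $e^\Psi-1$, where

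$$\Psi=\frac1d+\frac6\epsilon\sum_{i<j}e^{-(1-\epsilon)n\rho_i\rho_j}.$$

The survival probability in this case is at most $\min\{1,e^\Psi-1\}\le2\Psi$.

Adding the three cases and using $n\ge d$ proves the theorem. ∎

## Appendix E: Proofs of Proposition 5, Corollary 6 and Theorem 7

**Proof of Proposition 5.** Fix the first $k$ rows of $U$ to be the identity matrix. The remaining entries of $U$ then appear as off-diagonal entries of $UU^\top$. Together with $w$ and $w_0$, they parametrize a subfamily injectively by $m=(k+1)d-k^2+1>n$ numbers.

For a fixed sample, the labels are a polynomial map $\mathbb R^m\to\mathbb R^n$. Its Jacobian attains its maximal rank on an open set of full measure. By the constant rank theorem, the fiber through each point of this set has positive dimension. So almost no target in the subfamily is identified. By Fubini's theorem, some target is identified with probability zero.

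If features $i$ and $j$ are never active together, then $z_iz_j\in\mathrm{FM}_1$ survives. Finally, suppose feature 1 is active fewer than $k$ times. The polynomials $z_1\sum_{j=2}^{k+1}v_jz_j$ belong to $\mathrm{FM}_k$, with factor columns $e_1+v_je_j/2$. Survival imposes fewer than $k$ linear conditions on their $k$ coefficients, so a nonzero one survives. ∎

**Proof of Corollary 6.** Suppose $n\ge(1+\epsilon)n_c$. Since a maximum is at least a geometric mean, $n\rho\ge\sqrt{2kd\log d}$. On the other hand, $k\log(ed/k)\le2\sqrt{kd}$. So Theorem 4 applies with $\epsilon/3$ for large $d$. Its bound tends to zero because $(1-\epsilon/3)(1+\epsilon)>1$.

Suppose $n\le(1-\epsilon)n_c$. If $n_c=(k+1)d$, the first part of Proposition 5 applies, since $k=o(d)$. Otherwise $\rho^2\le(\log d)/d$ and $n\rho^2\le2(1-\epsilon)\log d$. Let $Z$ count the pairs that are never active together, and put $q=(1-\rho^2)^n$. Then

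$$\mathbb EZ=\binom d2q\ge d^{2\epsilon-o(1)}\to\infty.$$

Disjoint pairs are missed independently. Two pairs with a common feature are both missed with probability

$$(1-2\rho^2+\rho^3)^n\le q^2e^{2n\rho^3}=(1+o(1))q^2.$$

Thus $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, and $\mathbb P(Z\ge1)\to1$. Proposition 5 finishes the proof. ∎

**Proof of Theorem 7.** Order the features so that $\rho_1\le\rho_2\le\cdots$. We first show

$$N_{\rm iFM}\le C\Big(kd+\frac d{\rho_1}+\frac{\log d}{\rho_1\rho_2}\Big). \tag{7}$$

Let $\delta=\delta_0(1/2)$. The differences from a fixed iFM target form a family of degree two with $m=(2k+1)d+1$ parameters. By Lemma 8, one with $p(f)\ge\delta$ survives with probability at most $6^me^{-\delta n/2}$. For the others, apply Lemma 13 with $\epsilon=1/2$. Given $(T,F)$, the difference lies in a linear space of dimension at most $|F|+d|T|$. So the product bound in (6) holds with $d$ in place of $\Lambda$. Summing as before proves (7).

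Proposition 5 and Markov's inequality give

$$N_{\rm FM}\ge\max\Big\{\frac{kd}2,\ \frac{2k}{3\rho_1},\ \frac2{3\rho_1\rho_2}\Big\}.$$

The ratio is therefore at most $C(1+d/k+\log d)\le Cd/k$.

For the example, let $x_1$ be Bernoulli$(1/d)$ and let the other features be standard Gaussian, with $a=0$. Theorem 3 gives the bound on $N_{\rm iFM}$. Take $n=30kd$. By Chebyshev's inequality, with probability at least $2/3$ the number of instances with $x_1=1$ lies in $[4k,56k]$. Then at least $3k+2$ instances have $x_1=1$, and at least $(k+1)d+2$ have $x_1=0$. Condition on such values of the first feature.

A nonzero polynomial in the Gaussian features has $p(f)=1$. Lemma 8 with $p=1$ and $\lambda\to0$ shows that, almost surely, no nonzero member of an $m$-parameter family survives $m+1$ Gaussian instances.

Apply this first to the restrictions of the differences to $x_1=0$. Almost surely, every surviving difference has zero restriction. In Lemma 10 with $T=\{1\}$, the block $H_{RR}$ is then diagonal, and

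$$f=x_1(b_1+2H_{R1}^\top x_R),\qquad H_{R1}\in\operatorname{span}\{e_j:j\in J\}+\operatorname{col}(U_R^*).$$

For each of the finitely many sets $J$, the affine factor lies in a fixed linear family with at most $3k+1$ parameters. The instances with $x_1=1$ almost surely force it to be zero. Hence $N_{\rm FM}\le30kd$. ∎

## Appendix F: Proofs of Lemma 12 and Theorem 11

**Proof of Lemma 12.** Write $x_D=\prod_{i\in D}x_i$ and $\psi_R=\prod_{i\in R}(x_i^2-1)$. Since $x_S^2=\sum_{R\subseteq S}\psi_R$,

$$ff'=\sum_{R,D,D'}\kappa(R,D,D')\,\psi_Rx_Dx_{D'},\qquad\kappa(R,D,D')=\sum_{S\supseteq R}\hat f(S\cup D)\hat f'(S\cup D'),$$

where $S,D,D'$ are pairwise disjoint. Terms with different unions $R\cup D\cup D'$ are orthogonal. A union has at most four elements, so it arises in at most $81$ ways. Also $\mathbb E(\psi_Rx_Dx_{D'})^2\le\phi^{|R|}$. Therefore

$$\mathbb E(ff')^2\le81\sum_{R,D,D'}\phi^{|R|}\kappa(R,D,D')^2.$$

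Apply the Cauchy–Schwarz inequality to the sum over $S$. A set of size at most two splits as $S\cup D$ in at most four ways. Hence $\sum_{D,D'}\kappa(R,D,D')^2\le16I_R(f)I_R(f')$. ∎

**Proof of Theorem 11.** It suffices to prove error $C\sqrt\gamma$ when $n\ge C\gamma^{-14}(d+\phi^2)\log d$. Put $G=U^*U^{*\top}$ and $\alpha_i=(w_i^*)^2+G_{ii}$. Then $\operatorname{tr}G\le1$, $\sum_{i\le d}\alpha_i\le2$ and $\mathbb Ey^2\le3$.

*Step 1: moment bounds.* For vectors $g,h$ of norm at most one, let $Q_{gh}=g^\top\mathrm{off}(xx^\top)h$. Then $\mathbb E[yQ_{gh}]=2g^\top M^*h$. Using $G_{ij}^2\le G_{ii}G_{jj}$, we have

$$I_\emptyset(f^*)\le3,\qquad I_{\{i\}}(f^*)\le4\alpha_i,\qquad I_{\{i,j\}}(f^*)\le4\alpha_i\alpha_j.$$

The corresponding bounds for $Q_{gh}$ are $2$, $2(g_i^2+h_i^2)$ and $2(g_i^2h_j^2+g_j^2h_i^2)$. Lemma 12 and the independence of the noise give

$$\mathbb E[y^2Q_{gh}^2]\le C\Big(1+\phi\sum_i\alpha_ig_i^2\Big)\Big(1+\phi\sum_i\alpha_ih_i^2\Big), \tag{8}$$

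$$\mathbb EQ_{gg}^4\le C\Big(1+\phi\sum_ig_i^4\Big)^2. \tag{9}$$

Likewise $\mathbb E[y^2x_i^2]\le C(1+\phi\alpha_i)$. Since $\mathbb E[yx]=w^*$, we get $\mathbb E\|\hat w-w^*\|_2^2\le C(d+\phi)/n$. So $\|\hat w-w^*\|_2\le\sqrt\gamma$ with probability at least $0.9$.

*Step 2: the spectral estimate.* Let $\bar M=\mathbb E\tilde M$. Bessel's inequality for the orthonormal functions $x_ix_j$, $i<j$, gives $\|\bar M\|_F^2\le\frac12\mathbb E\bar y^2\le3/2$.

Each summand of $\tilde M$ has norm at most $L^3d$. Its expected square has norm at most $L^2d$, because $\mathbb E[\mathrm{off}(xx^\top)^2]=(d-1)I$. By the matrix Bernstein inequality, $\|\tilde M-\bar M\|_2\le\gamma^2$ with probability at least $0.9$. Assume this event. Then $\|\tilde M\|_2\le3$, and by Weyl's inequality every eigenvalue of $\tilde M$ after the $r$-th is at most $3\gamma^2$.

Let $P$ be the orthogonal projection onto the span of $q_{d+1},\dots,q_{d+r}$, and define

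$$\mathcal K=\{g:\ \|g\|_2\le1,\ \ \|Pg\|_2\le\gamma,\ \ \|g\|_\infty\le\gamma/\sqrt\phi\}.$$

For $g\in\mathcal K$ we have $g^\top\bar Mg\le7\gamma^2$, and $\mathbb EQ_{gg}^4\le C$ by (9). Truncation occurs with probability at most $4/L^2$. Hölder's inequality gives

$$|g^\top(M^*-\bar M)g|\le\tfrac12(\mathbb Ey^2)^{1/2}(\mathbb EQ_{gg}^4)^{1/4}(4/L^2)^{1/4}\le C\gamma^2.$$

The diagonal of $G$ contributes $\sum_iG_{ii}g_i^2\le\gamma^2$. Altogether,

$$g^\top Gg\le C\gamma^2\quad\text{for all }g\in\mathcal K. \tag{10}$$

*Step 3: positivity.* Let $u$ be a unit eigenvector of $G$ with eigenvalue at least $\gamma$. Because $G$ is PSD, $\gamma(g^\top u)^2\le g^\top Gg$. So (10) gives $\sup_{g\in\mathcal K}g^\top u\le C\sqrt\gamma$.

The support function of $\mathcal K$ is the infimal convolution of the support functions of its three defining sets. Hence $u=v+s+u'$ with $v=Pv$ and

$$\gamma\|v\|_2+\gamma\phi^{-1/2}\|s\|_1+\|u'\|_2\le C\sqrt\gamma.$$

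In particular $\|s\|_2=\|u-v-u'\|_2\le C/\sqrt\gamma$. Expand $s$ in the coordinate vectors and $v$ in the eigenvectors. This gives

$$u=h+u',\quad h=\sum_{i=1}^{d+r}\theta_iq_i,\quad\|u'\|_2\le C\sqrt\gamma,\quad\|\theta\|_2\le\frac C{\sqrt\gamma},\quad\|\theta\|_1\le C\sqrt{\frac{\phi r}\gamma}. \tag{11}$$

*Step 4: the convex program.* For $i>d$, put $\alpha_i=\sum_{l\le d}\alpha_lq_{il}^2\le2$. Then $\sum_{i\le d+r}\alpha_i\le2r+2$. Condition on the first batch. By (8) and a union bound over at most $4d^2$ estimates, $(M^*,\alpha)$ is feasible with probability at least $0.9$. Assume this event, let $(\hat M,\hat\beta)$ be a minimizer, and put $\Delta=M^*-\hat M$ and $\bar\beta=\alpha+\hat\beta$. Feasibility of both points gives

$$|q_i^\top\Delta q_j|\le2\zeta\sqrt{(1+\phi\bar\beta_i)(1+\phi\bar\beta_j)},\qquad\sum_i\bar\beta_i\le4r+4.$$

For $h$ as in (11), the Cauchy–Schwarz inequality yields

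$$|h^\top\Delta h|\le2\zeta\Big(\|\theta\|_1+\sqrt{\phi(4r+4)}\,\|\theta\|_2\Big)^2\le C\zeta\phi\gamma^{-5}\le\gamma.$$

Thus $u^\top\Delta u\le\gamma+C\sqrt\gamma\|\Delta\|_F$ for every unit eigenvector of $G$ with eigenvalue at least $\gamma$. The part of $G$ with smaller eigenvalues has Frobenius norm at most $\sqrt\gamma$. Summing over the spectrum and using $\operatorname{tr}G\le1$, we obtain

$$\langle G,\Delta\rangle\le\gamma+C\sqrt\gamma\|\Delta\|_F.$$

Finally, $\|\hat M\|_F\le\|M^*\|_F$ and $\Delta$ has zero diagonal. Therefore

$$\|\Delta\|_F^2\le2\langle M^*,\Delta\rangle=2\langle G,\Delta\rangle\le2\gamma+C\sqrt\gamma\|\Delta\|_F,$$

so $\|\Delta\|_F\le C\sqrt\gamma$. The three events used above hold together with probability at least $0.7$. ∎
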